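# Partially-Identifiable Causal Queries Can Be Untestable for Conditional Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary causal query splits the observational distributions of a causal model into three regions: the answer is yes, the answer is no, or the answer is not identified. When all observed variables are finite, a threshold query on an interventional probability always has a consistent ternary test. We show that this can fail once two variables are real-valued, even if they are jointly Gaussian given the others and every cell has positive probability. We fix one graph on seven observed variables, with unrestricted mechanisms, and one interventional probability. For each $\delta\in(0,1/2)$ we construct a family $P_{r,t}$ whose two parameters only shift Gaussian means. For a suitable $r$, the interventional probability is point identified at every $t\in(0,1)$ and equals any prescribed Borel function of $t$ with values in $[\delta,1-\delta]$. We also characterize exactly which triples of regions occur along one-parameter families. As a result, a point-identified effect can lack a consistent test or estimator in a one-parameter Gaussian location problem, and the two identified regions can be impossible to separate by any Borel set.

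## 1 Introduction

An observational distribution determines a causal effect only up to an identified set, the set of values taken by the causal models that induce it. If we ask whether the effect reaches a threshold, this set may lie above the threshold, below it, or on both sides. Bhadane et al. (2026) proposed reporting which of these three cases holds. Under a compactness assumption, they proved that a consistent ternary test exists exactly when each of the three regions is a countable union of closed sets.

Their criterion leaves open which regions causal queries actually produce. For finite variables the regions are semialgebraic, so the criterion always holds. For continuous variables, obstacles to consistency are usually traced to the difficulty of learning a nonparametric distribution. One might therefore expect a test to exist whenever the data come from a regular parametric family with positive densities.

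In this work, we show that this expectation is false for the conditional Gaussian family, the standard exponential family for mixed discrete and continuous data. We fix a graph with five finite and two real observed variables, and an interventional probability $\theta$. We make no assumption on the mechanisms or latent variables beyond the graph. For each $\delta\in(0,1/2)$, we construct a family $P_{r,t}$ in which $r$ and $t$ are Gaussian means. By choosing $r$, we can make the identified set at $t$ agree, up to convex hull, with the section at $t$ of *any* analytic subset of $(0,1)\times[\delta,1-\delta]$ (Theorem 5). No graph can produce anything more complicated (Lemma 1). This characterizes the possible ternary regions along one-parameter families (Theorem 6).

The construction has three consequences for this graph and query.

- For some $r$, the effect is point identified at every $t$, and $t$ can be estimated at rate $n^{-1/2}$, yet the effect has no consistent test or estimator.
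- For another $r$, no Borel function of the distribution returns the effect wherever it is point identified. This holds even if the function may return anything elsewhere.
- At a single conditional Gaussian distribution with rational parameters, the effect can be point identified and encode the set of true sentences of arithmetic.

The proof starts from a Bell inequality that is tight at a distribution with full support. Tightness makes one outcome a known function of the instrument and the latent variables. Gaussian deconvolution turns this relation into functional equations for the mechanism of that outcome. Finitely many such equations can simulate a Turing machine, and the measurability of their solutions can force an infinite search to succeed.

### 1.1 Related Work

Topological criteria for consistent testing are due to Dembo and Peres (1994) and, more recently, Boeken et al. (2026). Whether a mean is rational is the classical example of an untestable hypothesis (see Cover, 1973). In our construction this hypothesis arises as an ordinary interventional query.

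For finite observed variables, the latent variables can be taken finite (Rosset et al., 2018; Zhang et al., 2022). Identified sets are then semialgebraic, and sharp bounds are computable (Duarte et al., 2024).

Earlier negative results concern uniform guarantees (Robins et al., 2003; Canay et al., 2013; Shah and Peters, 2020), the absence of testable implications (Gunsilius, 2021), or discontinuity of the identification map (Maclaren and Nicholson, 2019; Bellot, 2026). Closest to our question, Boeken et al. (2026) rule out pointwise consistent finite-precision tests of conditional independence in a nonparametric model. Tan et al. (2024) show that neural partial identification can be inconsistent, and give guarantees under Lipschitz mechanisms. Our obstruction applies to every measurable procedure within a finite-dimensional family. We know of no earlier result of this kind for a causal graph.

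We borrow several tools. The Bell inequality is that of Gisin (2009). The simulation of Turing machines by piecewise affine maps follows Moore (1990). Greenfeld and Tao (2023) encode logical constraints by functional equations in their work on tilings. Hiding a solution behind a random symmetry comes from zero-knowledge proofs (Goldreich et al., 1991). Non-Borel existence problems are known in ergodic theory (Foreman et al., 2011) and in descriptive combinatorics (Todorčević and Vidnyánszky, 2021; Thornton, 2022).

## 2 Partial Identification: A Fixed Graph and Query

We consider acyclic structural causal models (SCMs) with standard Borel domains, independent exogenous variables and Borel mechanisms. Given a graph and observed domains, let $\mathbb M$ be the class of SCMs whose causal graph is a subgraph of it. An *interventional probability* $\theta(M)$ is the probability of a fixed Borel event under a fixed hard intervention. Its identified set is
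$$\Theta(P)=\{\theta(M):M\in\mathbb M,\ P_M=P\}.$$
We call $P$ *compatible* if $\Theta(P)\neq\emptyset$. We say that $\theta$ is *point identified at $P$* if $\Theta(P)$ is a singleton.

Fix $c\in(0,1)$ and take $\theta\ge c$ as the causal null hypothesis. The compatible distributions split into
$$R_0=\{P:\emptyset\ne\Theta(P)\subseteq[c,1]\},\qquad R_1=\{P:\emptyset\ne\Theta(P)\subseteq[0,c)\},$$
and the remainder $R_2$. A ternary test is a sequence of measurable maps $\phi_n$ from $n$ i.i.d. observations to $\{0,1,2\}$. It is *consistent at* $P\in R_i$ if $P^n(\phi_n=i)\to1$. An $(i,j)$*-error* is the output $i$ when $P\in R_j$.

Our graph $G$ has finite variables $C$ and $X$, real variables $Z$ and $V$, a variable $X'\in\{1,2,3\}$, and outcomes $Y,Y'\in\{\pm1\}$. Its models are
$$X=f_1(C,Z,U),\quad V=f_2(C,Z,U),\quad Y=h(X,V,U'),\quad Y'=g(X',U,U'), \tag{1}$$
where $C,Z,X',U,U'$ are independent and $U,U'$ are latent. Thus the instruments $C,Z$ affect two treatments $X,V$, which affect $Y$. A randomized treatment $X'$ affects $Y'$. The bidirected edges are $X\leftrightarrow V$, $X\leftrightarrow Y'$, $V\leftrightarrow Y'$ and $Y\leftrightarrow Y'$.

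For a designated level $x_0$, the query is
$$\theta(M)=P_M\big(Y=Y'\mid \mathrm{do}(X=x_0,\ X'=1)\big). \tag{2}$$

**Definition (Location family).** A *cell* is a joint value of the five finite variables. A distribution is *positive conditional Gaussian* (Lauritzen and Wermuth, 1989) if every cell has positive probability and $(Z,V)$ is nondegenerate bivariate normal in every cell. A *location family* $P_{r,t}$ consists of such distributions with fixed rational cell probabilities and covariance matrices. In every cell $Z$ has mean zero, and the mean of $V$ is a fixed rational number, or $r$, or $t$. Both parameters occur.

In a location family, $t$ is estimated at rate $n^{-1/2}$ by a cell average. Also, $t\mapsto P_{r,t}$ is continuous in total variation.

## 3 Preliminaries

A subset of a Polish space is *analytic* if it is the image of a Polish space under a Borel map, and *coanalytic* if its complement is analytic. Analytic sets are closed under Borel images and preimages, finite unions and finite intersections. They are universally measurable.

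Let $\mathbb N=\{1,2,\dots\}$. We write $\mathbb N^{<\mathbb N}$ for the finite sequences, $ui$ for the extension of $u$ by $i$, and $f|n$ for the first $n$ terms of $f$. We use three facts from Kechris (1995, Theorems 25.7 and 14.12, and §35.A).

**(F1)** Every analytic set has the form $\bigcup_{f\in\mathbb N^{\mathbb N}}\bigcap_{n\ge0}K_{f|n}$, with each $K_u$ closed.

**(F2)** A function between Polish spaces is Borel if and only if its graph is analytic.

**(F3)** There are disjoint coanalytic sets $T_0,T_1\subseteq(0,1)$ such that no Borel set contains $T_0$ and misses $T_1$.

We also use two standard facts about a bounded measurable function $a$. Throughout, $\xi$ is standard normal.

**(F4)** If $\mathbb E\,a(z+\xi)=0$ for almost every $z$, then $a=0$ a.e. This is completeness of the normal location family.

**(F5)** The averages of $a$ over the dyadic intervals containing a point converge to $a$ a.e. If $a$ has a dense group of a.e. periods, it is a.e. constant.

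A *sign function* is a Borel function with values in $\{\pm1\}$. We identify functions that agree a.e. We put $\chi_y(x)=+1$ for $x<y$ and $\chi_y(x)=-1$ otherwise.

## 4 A Necessary Condition on Identified Sets

We first bound the complexity of identified sets in an arbitrary graph.

**Lemma 1.** *For every graph, choice of domains and interventional probability, the set $\{(P_M,\theta(M)):M\in\mathbb M\}$ is analytic.*

*Proof.* Identify each observed domain with a Borel subset of $[0,1]$. After merging exogenous variables, there is one for each bidirected clique, including singletons. We may take each to be uniform on $[0,1]$.

Let $\Lambda$ be the Polish space whose points specify, for each observed node $v$, a sequence of continuous functions $f_{v,n}$ on the cube of its inputs. A point of $\Lambda$ defines an SCM. The mechanism of $v$ is $\lim_n f_{v,n}$ where this limit exists and lies in the domain of $v$, and a fixed default value elsewhere. These mechanisms are jointly Borel in the point and the inputs. Hence the map from $\Lambda$ to the pair $(P_M,\theta(M))$ is Borel.

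Now let $M\in\mathbb M$. By Lusin's theorem, we can choose $f_{v,n}$ converging to the mechanism of $v$ almost everywhere for the sum of the observational and interventional laws of its inputs. By induction along a topological order, the resulting SCM agrees with $M$ almost surely in both regimes. So the image of $\Lambda$ is the whole set. ∎

The next section shows that this condition cannot be strengthened, even within a location family.

## 5 Affine Systems: Encoding Constraints in Gaussian Data

**Definition (Affine system).** An *affine system* consists of finitely many unknown sign functions on $\mathbb R$, one of which is called $\beta$, and finitely many clauses. A *clause* is a finite disjunction of *literals* $a(\tau x)=\varepsilon$, where $a$ is an unknown, $\tau$ is an affine map with nonzero slope, and $\varepsilon\in\{\pm1\}$. A *solution* satisfies every clause for almost every $x$.

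Every Boolean combination of literals is equivalent to finitely many clauses. We therefore use implications, equalities and inequalities freely.

**Lemma 2.** *Take an affine system, $\eta\in(0,1/2)$ and a nondegenerate normal law $\nu$. Put $\kappa=1-2\eta$ and*
$$D=\Big\{\tfrac12+\tfrac\kappa2\int\beta\,d\nu:\ \beta\text{ is part of a solution}\Big\}.$$
*For suitable finite domains, there is a positive conditional Gaussian distribution $P$ for which the query (2) in $G$ satisfies*
$$D\subseteq\Theta(P)\subseteq\operatorname{conv}D.$$
*The intercepts of the affine maps enter $P$ only as cell means of $V$. All other parameters are rational if the slopes, $\eta$, and the mean and variance of $\nu$ are rational.*

*Proof.* **Step 1: linear equations.** Add unknown sign functions $o,o'$ and the equations
$$o(x)-o'(x)=0,\qquad o(x+1)-o'(x)=0,\qquad o(2x)-o'(x)=0.$$
Every dyadic rational is then a period of $o$, so $o$ is constant by (F5).

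For each clause with literals $a_i(\tau_ix)=\varepsilon_i$, $i\le n$, introduce fresh sign functions $l_1,\dots,l_n$ and $l'_1,\dots,l'_{n-1}$. Replace the clause by
$$l_i(x)-\varepsilon_ia_i(\tau_ix)=0\quad(i\le n),\qquad \sum_{i\le n}l_i(x)-\sum_{i<n}l'_i(x)-o(x)=0.$$
When $o=+1$, the last equation can be solved for the $l'_i$ exactly when some $l_i(x)=+1$.

All the equations are homogeneous. Hence any solution of them, multiplied by the constant $o$, solves the affine system. Conversely, every solution of the affine system extends to a solution of the equations with $o=+1$.

Let $\mathcal A$ index all the unknowns. Each equation $e$ has the form
$$\sum_{k\in\mathcal A_e}\varepsilon_{e,k}\,h_k(\tau_{e,k}x)=0,\qquad \varepsilon_{e,k}\in\{\pm1\}, \tag{3}$$
and no unknown occurs twice in it.

**Step 2: the distribution.** Let $\mathcal A^*=\mathcal A\cup\{*\}$. The domain of $X$ is $\mathcal X=\mathcal A^*\times\{\pm1\}$, and $x_0=(o,+1)$. We use a finite set $\mathcal E$ of indices, each with a distribution $\omega_e$ on $\mathcal X$:

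- one *equation index* for each equation (3), with $\omega_e$ uniform on $\{(k,\varepsilon_{e,k}):k\in\mathcal A_e\}$;
- one *pair index* for each $k\in\mathcal A^*$, with $\omega_e$ uniform on $\{(k,+1),(k,-1)\}$;
- one *readout index*, with $\omega_e$ uniform on $\{(\beta,+1),(*,-1)\}$.

Define kernels
$$Q_{e,k}(\cdot\mid z)=\begin{cases}\nu&\text{if }k=*,\text{ or }e\text{ is the readout index and }k=\beta,\\ \text{the law of }\tau_{e,k}(z+\xi)&\text{if }e\text{ is an equation index and }k\in\mathcal A_e,\\ \text{the law of }z+\xi&\text{otherwise.}\end{cases}$$

Let $C=(S,E)$. The distribution $P$ is generated as follows.

1. Draw $S\in\{\pm1\}^3$, $E\in\mathcal E$, $X'$ and $Y$ uniformly, and $Z\sim N(0,1)$, all independently.
2. Draw an auxiliary vector $B$ uniformly from $\{b\in\{\pm1\}^3:S\cdot b>0\}$, and put $Y'=YB_{X'}$.
3. With probability $\kappa$, put $X=(*,B_1)$. With probability $\eta$, draw $X$ uniformly. With probability $\eta$, draw $X$ from $\omega_E$.
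4. If $X=(k,\varepsilon)$, draw $V$ from $Q_{E,k}(\cdot\mid Z)$.

The vector $B$ is uniform on $S$ and its three neighbours in the cube. So each $B_i$ takes both values given $S$, and
$$\mathbb E[B_i\mid S]=S_i/2.$$
Since $X$ has full support given $(E,B)$, every cell has positive probability. The variable $Z$ is independent of the cell, and $(Z,V)$ is nondegenerate normal in each cell. The claims about parameters follow from the definition of the kernels.

We will use two identities, valid for every $b\in\{\pm1\}^3$:
$$\frac18\sum_s|s\cdot b|=\frac32,\qquad \frac18\sum_s s_1\operatorname{sgn}(s\cdot b)=\frac{b_1}2. \tag{4}$$

**Step 3: $\Theta(P)\subseteq\operatorname{conv}D$.** Let a model (1) induce $P$, and put $\bar g(U,U')=(g(i,U,U'))_{i\le3}$. Under $P$ we have $\mathbb E[YY'S_{X'}]=\mathbb E[B_{X'}S_{X'}]=1/2$. In the model, independence and (4) give the Bell inequality
$$\mathbb E[YY'S_{X'}]=\tfrac13\mathbb E[Y\,(S\cdot\bar g)]\le\tfrac13\mathbb E|S\cdot\bar g|=\tfrac12.$$
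Equality holds and $S\cdot\bar g$ is never zero. Therefore
$$h(X,V,U')=\operatorname{sgn}(S\cdot\bar g(U,U'))\quad\text{almost surely.} \tag{5}$$

For a value $u'$ of $U'$, define
$$q_s=\mathbb E\operatorname{sgn}(s\cdot\bar g(U,u')),\qquad H_e(k,\varepsilon)=\int h((k,\varepsilon),v,u')\,Q_{e,k}(dv\mid z).$$
The second quantity is a function of $z$. Put
$$N_{e,k}=\tfrac12\big(H_e(k,+1)+H_e(k,-1)\big),\qquad m=\tfrac12\big(H_e(*,+1)-H_e(*,-1)\big).$$
Neither $m$ nor $N_{e,*}$ depends on $e$ or $z$. Let $\bar N_e$ be the average of $N_{e,k}$ over $k\in\mathcal A^*$.

Take conditional expectations in (5) given $(C,Z,U')$. The variable $U'$ is independent of $(C,Z,X,V)$, and $U$ is independent of $(C,Z,U')$. So for almost every $u'$, all $s,e$ and almost every $z$,
$$\tfrac\kappa2 s_1m+\kappa N_{e,*}+\eta\bar N_e+\eta\sum_{x\in\mathcal X}\omega_e(x)H_e(x)=q_s.$$
Fix such a $u'$. Since $q_{-s}=-q_s$, this identity splits into
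$$q_s=\tfrac\kappa2s_1m,\qquad \kappa N_{e,*}+\eta\bar N_e+\eta\sum_x\omega_e(x)H_e(x)=0. \tag{6}$$

All pair indices use the same kernels, so for them we drop the subscript $e$. The second identity in (6) then reads $\kappa N_*+\eta\bar N+\eta N_k=0$ for every $k$. Thus the $N_k$ are all equal, and hence all zero. By (F4),
$$h_k:=h((k,+1),\cdot,u')=-h((k,-1),\cdot,u')\quad\text{a.e., for every }k\in\mathcal A.$$
All the kernels are absolutely continuous, so $N_{e,k}=0$ for all $e$ and $k$. Now (6) gives $\sum_x\omega_e(x)H_e(x)=0$ for every $e$.

For an equation index, this and (F4) give (3). For the readout index, it gives $m=\int h_\beta\,d\nu$. By Step 1, $h_o$ is a constant $\sigma(u')$, and $\sigma(u')h_\beta$ is the function $\beta$ of a solution. Consequently
$$\tfrac12+\tfrac\kappa2\,\sigma(u')\,m(u')\in D\quad\text{for almost every }u'. \tag{7}$$
The functions $\sigma$ and $m$ are measurable, being integrals of $h$.

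The intervention in (2) leaves $V$ unchanged, so $V$ has a density and is independent of $U'$. Under this intervention, $Y=\sigma(U')$ and $Y'=\bar g_1$ almost surely. By (4) and (6),
$$\mathbb E[\bar g_1\mid U'=u']=\tfrac14\sum_ss_1q_s=\kappa\, m(u').$$
Hence $\theta=\tfrac12+\tfrac\kappa2\mathbb E[\sigma(U')m(U')]$. This lies in $\operatorname{conv}D$ by (7).

**Step 4: $D\subseteq\Theta(P)$.** Extend a solution to functions $h_k$ satisfying (3), with $h_o=+1$. Put $h_*=\beta$, $m=\int\beta\,d\nu$ and $\tilde h((k,\varepsilon),v)=\varepsilon h_k(v)$.

Let $\mu_{e,b,z}$ be the law of $(X,V)$ given $(E,B,Z)=(e,b,z)$ in Step 2. Its uniform component and its $\omega_e$ component both give $\tilde h$ mean zero. So $\int\tilde h\,d\mu_{e,b,z}=\kappa mb_1$, which means that
$$\mu_{e,b,z}(\tilde h=\gamma)=\frac{1+\kappa m\gamma b_1}{2}>0\qquad(\gamma=\pm1). \tag{8}$$

Let $C,Z,X'$ have their laws under $P$, and let $U'$ be a uniform sign. Let $U$ consist of a vector $B^\circ\in\{\pm1\}^3$ with $\Pr(B^\circ=b)=(1+\kappa mb_1)/8$, together with an independent uniform variable. Given $C=(s,e)$ and $Z=z$, put
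$$\Gamma=\operatorname{sgn}(s\cdot B^\circ),\qquad B=\Gamma B^\circ.$$
Use the uniform variable to draw $(X,V)$ from $\mu_{e,B,z}$ conditioned on $\tilde h=\Gamma$. Finally, set
$$Y=U'\tilde h(X,V),\qquad Y'=U'B^\circ_{X'}.$$
This is a model of the form (1).

For $s\cdot b>0$, the event $\{B=b,\Gamma=\gamma\}$ is the event $\{B^\circ=\gamma b\}$. By (8),
$$\Pr\big(B=b,\ \Gamma=\gamma,\ (X,V)\in\cdot\ \big|\ s,e,z\big)=\tfrac14\,\mu_{e,b,z}\big(\cdot\cap\{\tilde h=\gamma\}\big).$$
Summing over $\gamma$ shows that $(B,X,V)$ has the conditional law of Step 2. The outcome $Y=U'\Gamma$ is uniform and independent of $(C,Z,X',B,X,V)$, and $Y'=YB_{X'}$. Thus the model induces $P$.

Under the intervention, $Y=U'$ and $Y'=U'B_1^\circ$. So $\theta=(1+\kappa m)/2$. ∎

**Example.** Consider the system
$$\beta(x+1)=\beta(2x)=\beta(x),\qquad a(x+1)=a(x)=-a(-x),\qquad \beta(x)=-1\ \Rightarrow\ a(x+t)=a(x).$$
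The function $\beta$ must be constant, and $\beta=+1$ is always possible. If $t=p/q$ is rational, then $\beta=-1$ is possible with $a(x)=\operatorname{sgn}\sin(2\pi qx)$. If $t$ is irrational, $\beta=-1$ would make $a$ both constant and odd. Lemma 2 therefore gives a family in which $\theta$ is point identified exactly when the Gaussian mean $t$ is irrational.

### 5.1 Encoding Analytic Sets

To go beyond this example, we first allow infinitely many clauses.

**Definition (Interval system).** An *interval system* has unknown sign functions $a_1,a_2,\dots$ on $(0,1)$ and a computable list of clauses. Each clause has seven literals, with repetitions allowed, of the form
$$a_n\Big(\frac{w+j}p\Big)=\varepsilon,\qquad p\in\{1,2,3\},\quad j\in\{0,\dots,p-1\}.$$
A solution satisfies every clause for almost every $w\in(0,1)$.

For a set $A$ in the plane, write $A_t=\{y:(t,y)\in A\}$.

**Lemma 3.** *There is one interval system with the following property. For every analytic $A\subseteq(0,1)\times[1/4,3/4]$, there is $r\in(0,1)$ such that, for all $t\in(0,1)$,*
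$$\{a_3:\ (a_n)_n\text{ is a solution with }a_1=\chi_r,\ a_2=\chi_t\}=\{\chi_y:y\in A_t\}.$$

*Proof.* The main unknowns are $a_1,a_2,a_3$, and $\lambda_u,d_u$ for $u\in\mathbb N^{<\mathbb N}$.

For an open dyadic interval $J\subseteq(0,1)$, let $\tau_J$ be the increasing affine bijection from $(0,1)$ onto $J$. For each main unknown $a$, add unknowns $a_J$ with $a_{(0,1)}=a$ and
$$a_{J'}(w)=a_J(w/2),\qquad a_{J''}(w)=a_J((w+1)/2),$$
where $J',J''$ are the left and right halves of $J$. These conditions say that $a_J=a\circ\tau_J$. We may therefore use literals of the form $a(\tau_Jw)=\varepsilon$. We impose four groups of conditions.

*(i) A threshold.* Require $a_3=+1$ on $(0,1/4)$ and $a_3=-1$ on $(3/4,1)$. Require $a_3(\tau_Jw)\ge a_3(\tau_{J'}w)$ whenever $J,J'$ have equal length and $J$ lies to the left of $J'$. The dyadic averages of $a_3$ are then nonincreasing. By (F5), these conditions hold exactly when $a_3=\chi_y$ for some $y\in[1/4,3/4]$.

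*(ii) Constants.* Require $\lambda_u(w)=\lambda_u(\tau_Jw)$ for all $u,J$, and $\lambda_\emptyset=+1$. By (F5), each $\lambda_u$ is constant.

*(iii) Infinite disjunctions.* For each $u$, require that
$$d_u(w/3),\quad d_u((w+1)/3),\quad d_u((w+2)/3)\quad\text{are not all equal.} \tag{9}$$
For each $i\in\mathbb N$ and each dyadic interval of length $2^{1-i}$ with halves $J',J''$, require
$$\lambda_u(w)=+1\text{ and }\lambda_{ui}(w)=-1\quad\Rightarrow\quad d_u(\tau_{J'}w)=d_u(\tau_{J''}w). \tag{10}$$

Suppose that $\lambda_u=+1$ and $\lambda_{ui}=-1$ for all $i$. By (10), $d_u$ has the same average on all dyadic intervals. It is then constant, contradicting (9).

In every other case, pick $i$ with $\lambda_{ui}=+1$, or any $i$ if $\lambda_u=-1$. Take $d_u(w)=(-1)^{\lfloor2^iw\rfloor}$. This function depends only on the $i$-th binary digit, so (10) holds. The three points $2^{i-1}(w+j)/3$ are equally spaced modulo one. They cannot lie in one half of the circle, so (9) holds.

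Thus (iii) is solvable exactly when every $u$ with $\lambda_u=+1$ has an extension $ui$ with $\lambda_{ui}=+1$.

*(iv) The parameters.* Computably enumerate all triples $(u_n,O_n,O'_n)$, $n\in\mathbb N$, consisting of a finite sequence and two open subintervals of $(0,1)$ with rational endpoints. For $0\le k<4^{n-1}$, let
$$O''_{n,k}=\big((4k+2)4^{-n},\ (4k+3)4^{-n}\big).$$
We require
$$r\in O''_{n,k},\quad t\in O_n,\quad y\in O'_n\quad\Rightarrow\quad\lambda_{u_n}=-1. \tag{11}$$

To express a premise $y\in O$, use the two literals $a_3(\tau_Jw)=+1$ and $a_3(\tau_{J'}w)=-1$, with dyadic $J,J'\subseteq O$. If they hold for $a_3=\chi_y$ at some $w$, then $y\in O$. If $y\in O$, then for some pair $J,J'$ they hold at every $w$. Treat $r$ and $t$ in the same way, using $a_1$ and $a_2$. Including all choices of the six intervals expresses (11) by clauses with seven literals.

The resulting list of clauses is computable and does not depend on $A$.

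Given $A$, take closed sets $K_u\subseteq\mathbb R^2$ as in (F1). Define
$$r=\sum_{n\ge1}r_n4^{-n},\qquad r_n=\begin{cases}2&\text{if }(O_n\times O'_n)\cap K_{u_n}=\emptyset,\\1&\text{otherwise.}\end{cases}$$
Then $r\in\bigcup_kO''_{n,k}$ exactly when $r_n=2$. Since $K_u$ is closed, (11) says precisely that $\lambda_u=-1$ whenever $(t,y)\notin K_u$.

In any solution, (ii) and (iii) yield $f\in\mathbb N^{\mathbb N}$ with $\lambda_{f|n}=+1$ for all $n$. Hence $(t,y)\in\bigcap_nK_{f|n}\subseteq A$. Conversely, if $(t,y)\in\bigcap_nK_{f|n}$, set $\lambda_u=+1$ exactly on the initial segments of $f$, and choose the $d_u$ as in (iii). This gives a solution with $a_3=\chi_y$. ∎

### 5.2 Reducing to Finitely Many Clauses

**Lemma 4.** *For every interval system there is an affine system in which $r,t\in(0,1)$ occur only as intercepts and all other coefficients are rational, with the following property. A sign function $\beta$ is part of a solution if and only if:*

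1. *$\beta=+1$ on $(-\infty,0)$ and $\beta=-1$ on $(1,\infty)$;*
2. *the interval system has a solution with $a_1=\chi_r$, $a_2=\chi_t$ and $a_3=\beta|_{(0,1)}$.*

*Proof.* Number the clauses $i=0,1,\dots$. Take a deterministic Turing machine with tape squares $0,1,\dots$, alphabet $\{0,\dots,L-1\}$ for some $L\ge4$, and blank symbol $0$. It has start states $q_1,\dots,q_7$ and halting states labelled by the pairs $(\varepsilon,p)$. Its transition table is defined on all non-halting states and all symbols.

We ask for the following behaviour. Suppose that literal $l$ of clause $i$ is $a_n((w+j)/p)=\varepsilon$. Start the machine on square $0$ in state $q_l$, with a tape that is blank except for a $1$ on square $i$. It then halts on square $0$ in state $(\varepsilon,p)$, with $j$ on square $0$, $p$ on square $n$, and blanks elsewhere. It never moves off the end of the tape. Such a machine exists because the list is computable and extra symbols can mark square $0$ during the computation.

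Given $w\in(0,1)$, represent a tape $(x_0,x_1,\dots)$ with the head on square $k$ by the number
$$x=L^{-k}\Big(w+\sum_{n\ge0}x_nL^n\Big).$$
The scanned symbol is $\lfloor x\rfloor\bmod L$. A step that replaces $j$ by $j'$ and moves the head by $\Delta\in\{-1,0,1\}$ sends $x$ to $L^{-\Delta}(x-j+j')$. The run above therefore takes $L^i+w$ to $pL^n+j+w$.

The affine system has unknowns $\mathrm{sg},\mathrm{dg},\mathrm{pw},F,\beta$, and one unknown $\Phi_q$ for each state $q$. Its conditions are as follows.

*(a) Order.* Require
$$\mathrm{sg}(2x)=\mathrm{sg}(3x)=\mathrm{sg}(x)=-\mathrm{sg}(-x),\qquad \mathrm{sg}(x)\le\mathrm{sg}(x+1).$$
The function $\mathrm{sg}\circ\exp$ has the incommensurable periods $\log2$ and $\log3$, so it is constant. The remaining conditions force $\mathrm{sg}=\operatorname{sgn}$. Clauses can now refer to intervals with rational endpoints.

*(b) Digits.* Require $\mathrm{dg}(x+L)=\mathrm{dg}(x)$, with $\mathrm{dg}=+1$ on $(0,1)$ and $\mathrm{dg}=-1$ on $(1,L)$. Then $\mathrm{dg}(x-j)=+1$ expresses $\lfloor x\rfloor\equiv j\pmod L$.

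*(c) Inputs.* Require $\mathrm{pw}=+1$ on $(1,2)$, and
$$\lfloor x\rfloor\equiv0\pmod L\ \text{ and }\ \mathrm{pw}(x/L)=+1\quad\Rightarrow\quad\mathrm{pw}(x)=+1.$$
By induction, this forces $\mathrm{pw}=+1$ on $\bigcup_{i\ge0}(L^i,L^i+1)$. The sign function that is $+1$ exactly on this union satisfies both conditions.

*(d) The machine.* For each transition $(q,j)\mapsto(q',j',\Delta)$, require
$$\lfloor x\rfloor\equiv j\pmod L\quad\Rightarrow\quad\Phi_q(x)=\Phi_{q'}\big(L^{-\Delta}(x-j+j')\big).$$
For each halting state, require $\Phi_{(\varepsilon,p)}(x)=\varepsilon F(x/p)$.

*(e) The clauses.* If $\mathrm{pw}(x)=+1$, require $\Phi_{q_l}(x)=+1$ for some $l\le7$.

*(f) Parameters and output.* Impose condition 1 of the lemma. For $0<x<1$, require
$$F(L+x)=\mathrm{sg}(r-x),\qquad F(L^2+x)=\mathrm{sg}(t-x),\qquad F(L^3+x)=\beta(x).$$

Given a solution of (a)–(f), put $a_n(w)=F(L^n+w)$. For fixed $i$ and $l$, the run is finite and its steps do not depend on $w$. Each of its configurations is an invertible affine function of $w$. Thus, for almost every $w$, condition (d) holds at every step and gives
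$$\Phi_{q_l}(L^i+w)=\varepsilon F\Big(L^n+\frac{w+j}p\Big)=\varepsilon\,a_n\Big(\frac{w+j}p\Big). \tag{12}$$
By (c) and (e), the $a_n$ satisfy clause $i$. Together with (f), this proves conditions 1 and 2.

Conversely, suppose that conditions 1 and 2 hold. Define $F(L^n+w)=a_n(w)$ for $n\ge1$ and $0<w<1$, and $F=+1$ elsewhere. Take $\mathrm{sg},\mathrm{dg},\mathrm{pw}$ as in (a)–(c).

To define $\Phi_q(x)$ for an arbitrary real $x$, iterate the piecewise affine transitions of (d), starting from $(q,x)$. If they reach a halting state $(\varepsilon,p)$ at a point $x'$, put $\Phi_q(x)=\varepsilon F(x'/p)$. Otherwise put $\Phi_q(x)=+1$. These functions are Borel and satisfy (d). Hence (12) holds, which gives (e). Condition (f) holds by construction. ∎

### 5.3 Universality of Location Families

We now combine the three constructions.

**Theorem 5.** *Let $\delta\in(0,1/2)$. For the graph $G$, the query (2) and suitable finite domains, there is a location family $P_{r,t}$ with the following property. For every analytic $A\subseteq(0,1)\times[\delta,1-\delta]$, there is $r\in(0,1)$ such that*
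$$A_t\subseteq\Theta(P_{r,t})\subseteq\operatorname{conv}A_t\qquad\text{for all }t\in(0,1).$$

*Proof.* Choose a rational $\eta\in(0,\delta)$. Let $\nu$ be normal with mean $1/2$ and rational variance, and put
$$\vartheta(y)=\tfrac12+\tfrac\kappa2\int\chi_y\,d\nu=\eta+(1-2\eta)\,\nu\big((-\infty,y)\big).$$
If the variance is small enough, $\vartheta([1/4,3/4])$ contains $[\delta,1-\delta]$.

Apply Lemma 4 to the interval system of Lemma 3, and then apply Lemma 2. This produces a location family $P_{r,t}$.

Given $A$, take $r$ from Lemma 3 for the analytic set
$$A'=\{(t,y):y\in[1/4,3/4],\ (t,\vartheta(y))\in A\}.$$
The functions $\beta$ that occur in solutions are exactly the $\chi_y$ with $y\in A'_t$. So the set $D$ of Lemma 2 is $\vartheta(A'_t)=A_t$. ∎

From now on, fix $\delta<\min(c,1-c)$ and let $P_{r,t}$ be this family. Lemma 1 and Theorem 5 together determine which ternary testing problems are causal.

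**Theorem 6.** *For disjoint sets $T_0,T_1,T_2\subseteq(0,1)$, the following are equivalent:*

1. *The sets $T_0\cup T_2$ and $T_1\cup T_2$ are analytic.*
2. *For some graph, domains, interventional probability and Borel curve $t\mapsto P_t$, we have $T_i=\{t:P_t\in R_i\}$ for $i=0,1,2$.*
3. *For the graph $G$, the query (2) and some $r$, we have $T_i=\{t:P_{r,t}\in R_i\}$ for $i=0,1,2$.*

*Moreover, a function $f:(0,1)\to[\delta,1-\delta]$ is Borel if and only if there is $r$ such that $\Theta(P_{r,t})=\{f(t)\}$ for all $t$.*

*Proof.* The implication $3\Rightarrow2$ is immediate, and $2\Rightarrow1$ follows from Lemma 1. For $1\Rightarrow3$, apply Theorem 5 to
$$A=\big((T_0\cup T_2)\times\{1-\delta\}\big)\cup\big((T_1\cup T_2)\times\{\delta\}\big). \tag{13}$$

If $f$ is Borel, apply Theorem 5 to its graph. Conversely, an identified value has an analytic graph by Lemma 1, so it is Borel by (F2). ∎

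## 6 Applications to Testing and Estimating Causal Queries

### 6.1 Consistency and Error Control

In the next two results, the statistician may be told $r$. The only unknown is then the Gaussian mean $t\in(0,1)$.

**Corollary 7.** *There is $r$ such that $\theta$ is point identified at every $P_{r,t}$ and the following hold.*

1. *No ternary test, and no estimator of $\theta$, is consistent at every $P_{r,t}$.*
2. *If $\phi_n$ has $(0,1)$-error probability at most $\alpha$ along this curve, then $P_{r,t}^n(\phi_n=0)\le\alpha$ for every $t$. The same holds with $0$ and $1$ exchanged.*

*Proof.* In Theorem 6, let $f=1-\delta$ on the rationals and $f=\delta$ on the irrationals. Each function $t\mapsto P^n_{r,t}(\phi_n=0)$ is continuous. For a consistent test, these functions would converge pointwise to the indicator of the rationals. This contradicts Baire's theorem that a pointwise limit of continuous functions has a point of continuity. Thresholding a consistent estimator at $c$ would give a consistent test, so there is no such estimator either.

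The second claim follows from continuity, since both the rationals and the irrationals are dense. ∎

The same proof works on any nondegenerate closed subinterval of $(0,1)$, where the family is compact in total variation. So compactness of the family does not remove the obstruction.

### 6.2 Identification Formulas

In Corollary 7, the effect is still a Borel function of the distribution. When the curve also passes through $R_2$, even this can fail.

**Corollary 8.** *There is $r$ such that every $P_{r,t}$ is compatible and the following hold.*

1. *No Borel function of the distribution equals $\theta$ at all the $P_{r,t}$ where $\theta$ is point identified.*
2. *For every ternary test, there are $i\in\{0,1\}$ and $P_{r,t}\in R_i$, with $\theta$ point identified there, such that $\liminf_nP^n_{r,t}(\phi_n=i)\le1/2$.*

*Proof.* Take $T_0,T_1$ from (F3), let $T_2$ be the rest of $(0,1)$, and use (13). Every $P_{r,t}$ is compatible. The identified set is $\{1-\delta\}$ on $T_0$ and $\{\delta\}$ on $T_1$.

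A function $\Psi$ as in the first claim would give a Borel set $\{t:\Psi(P_{r,t})\ge c\}$ separating $T_0$ from $T_1$. If the second claim failed, the Borel set $\{t:\liminf_nP^n_{r,t}(\phi_n=0)>1/2\}$ would separate them. Both contradict (F3). ∎

Borel functions are closed under countable suprema, infima and limits. Corollary 8 therefore excludes every formula for the sharp bounds that is built from moments by countably many such operations.

Knowing the distribution exactly does not make the effect computable either.

**Corollary 9.** *For the graph $G$ and suitable finite domains, there is a positive conditional Gaussian distribution with rational parameters at which $\theta$ is point identified, and from whose value of $\theta$ the set of true sentences of first-order arithmetic can be computed.*

*Proof.* Let $y_n=2$ if the $n$-th sentence is true and $y_n=1$ otherwise. Put $y=\sum_ny_n4^{-n}\in[1/3,2/3]$.

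Arithmetic truth is $\Delta^1_1$, so the singleton $\{(y_n)_n\}$ is $\Sigma^1_1$. By Kleene's normal form (Rogers, 1967, Chapter 16), there is a computable tree $\mathcal T\subseteq\mathbb N^{<\mathbb N}$ that has an infinite branch, and all of whose infinite branches $f$ satisfy $f(2n)=y_n$ for every $n$.

For $u\in\mathcal T$ of length $l$, put
$$y_u=\sum_{n\le l/2}u(2n)4^{-n},\qquad K_u=\mathbb R\times\big[y_u,\ y_u+4^{-\lfloor l/2\rfloor}\big].$$
For $u\notin\mathcal T$, put $K_u=\emptyset$. These sets represent $\mathbb R\times\{y\}$ as in (F1).

The digits $r_n$ in the proof of Lemma 3 are now computable. We can therefore keep (11) only for those $n$ with $r_n=2$, and delete its premise about $r$. The resulting interval system, with $a_1=a_2=\chi_{1/2}$, is solvable and forces $a_3=\chi_y$.

Apply Lemmas 4 and 2 with $r=t=1/2$, and with $\eta,\nu$ as in Theorem 5. This gives a distribution with rational parameters and identified set $\{\vartheta(y)\}$. The function $\vartheta$ is computable and strictly increasing, and $y$ is not a dyadic rational. Hence the digits $y_n$ can be computed from $\vartheta(y)$. ∎

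### 6.3 Consistency Outside a Null Set

One guarantee remains available in every graph.

**Proposition 10.** *For every graph, choice of domains and interventional probability, and every prior $\Pi$ concentrated on the compatible distributions, some ternary test is consistent at $\Pi$-almost every distribution.*

*Proof.* By Lemma 1, the regions $R_i$ are universally measurable. They therefore agree with Borel sets up to $\Pi$-null sets. The distribution is almost surely a Borel function of the infinite sample. By Lévy's martingale convergence theorem, the posterior probability of the true region tends to one almost surely. Output a region with the largest posterior probability. ∎

## 7 Discussion

We have determined which ternary regions threshold queries on interventional probabilities can produce along one-parameter families. The only restriction is analyticity, and a single graph with a single conditional Gaussian location family realizes every possibility. Thus smoothness, positivity and finite dimension of the observed distribution do not suffice for a general theory of consistent tests and sharp bounds. Such a theory needs something more, for example restrictions on the graph or the mechanisms, or an exceptional null set.

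The Gaussian assumption here concerns only the observed distribution, so our results do not apply to models with linear Gaussian mechanisms. Our families also make a Bell inequality tight, and we claim nothing about generic conditional Gaussian parameters. We have not tried to minimize the finite domains. Two questions remain open: a) which graphs admit this behaviour, and b) whether one real-valued variable is enough.
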